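\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{indentfirst}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{remark}[Theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{A threshold for private noise in extended mean field games with terminal constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hua and Luo solved a scalar extended mean field game with terminal constraint and deterministic cost weights, replacing the usual weak interaction condition by sign conditions. We study how far these conditions reach when the weights depend on a player's private information and deviate from common weights by a relative amount at most $\eps$. In terms of an explicit index $\Lambda\ge1$ of the interaction, we prove that there is a unique equilibrium, which is the limit of the penalized equilibria, if $\eps<2/(\Lambda^{1/4}+\Lambda^{-1/4})$. This holds for a scalar state with nonlinear interaction, and for a vector state when the interaction terms are scalar multiples of the means. In every dimension $n\ge2$ the threshold is exact: above it, a game with two types of players can have no equilibrium, or infinitely many. In dimension one it is optimal up to a factor $2+o(1)$ as $\Lambda\to\infty$. Finally, for scalar games with a constant control gain and no mean state in the drift, $\Lambda\le2$ is exactly the range in which no restriction on $\eps$ is needed.
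\end{abstract}

\textbf{MSC-classification}: 49N80; 91A16; 93E20

\section{Introduction}

Mean field games (MFGs), which go back to Huang, Malham\'e and Caines \cite{HMC} and Lasry and Lions \cite{LL}, describe equilibria among many small players. In an extended MFG the players interact through their controls as well as their states. On a long horizon, existence and uniqueness are usually obtained in one of two ways. Either the interaction is assumed to be weak, or it is assumed to be monotone, in the sense of Lasry and Lions or in the displacement sense of \cite{Ahuja,ARY}. Further monotonicity conditions can be found in \cite{GM}.

Liquidation problems add the terminal constraint $X_T=0$. Fu, Graewe, Horst and Popier \cite{FGHP} solved a liquidation game in which the cost weights of a player are driven by her private noise, under a weak interaction condition. They did not need this condition when the weights are common to all players. Hua and Luo \cite{HL}, building on \cite{HL23} and on the decoupling field method of \cite{AFKP}, treated a linear-quadratic game with nonlinear mean field terms. Their interaction may be arbitrarily strong, provided that its derivatives have prescribed signs. However, their weights are deterministic. The conditional means of the state and of the adjoint process then solve a closed scalar forward-backward stochastic differential equation (FBSDE). With private weights this equation no longer closes, and it is natural to ask whether the sign conditions still replace weak interaction.

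We show that they do not, and we quantify the failure. We measure the interaction by an index $\Lambda\ge1$, which is built from the derivatives appearing in the sign conditions. We measure the private part of the weights by its relative size $\eps$. The critical size is
\begin{equation}\label{crit}
\eps_*(\Lambda):=\frac{2}{\Lambda^{1/4}+\Lambda^{-1/4}}.
\end{equation}
For $\eps<\eps_*(\Lambda)$ the game of \cite{HL} has a unique equilibrium and the penalization method converges. The same is true for a vector state, that is, for several assets, if the interaction terms are scalar multiples of the means. For two or more assets and any $\eps>\eps_*(\Lambda)$, we construct a game with no equilibrium. For one asset we do the same for $\eps=(2+o(1))\eps_*(\Lambda)$ as $\Lambda\to\infty$. Thus the existence theorem of \cite{HL} becomes false if any fixed amount of private noise is allowed in the weights.

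We also treat one asset and weights of unrestricted size. If the mean state does not enter the drift and the control gain defined in \eqref{sign} is constant, all games of index $\Lambda$ are solvable if and only if $\Lambda\le2$. If the gain may vary in time, there are games without equilibrium for every $\Lambda>1$.

Let us compare with earlier work on heterogeneous populations and on nonexistence. Lam and M\'esz\'aros \cite{LM} treat nonsymmetric games of controls under displacement semimonotonicity. Wang and Xia \cite{WX} treat a continuum of types under smallness and aggregate monotonicity conditions. In the basic games of section 2, displacement monotonicity reaches $\Lambda\sim4\eps^{-2}$ as $\eps\to0$, whereas \eqref{crit} gives the square of this bound (Remark \ref{displ}). Linear-quadratic games with no equilibrium or many equilibria are known, see e.g.\ \cite{BSYY,LM}. Our examples differ in that heterogeneity is the only cause: each of them has a unique equilibrium as soon as its weights are replaced by common ones.

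The positive result rests on pairing the equilibrium condition with a process in which the mean and the fluctuation of the state carry different weights. Several ingredients are classical. The splitting into mean and fluctuation is standard in mean field control \cite{Yong}, and the change of test function is an instance of $T$-coercivity \cite{BCZ}. Lemma \ref{kant} is an inequality of Kantorovich type, and existence follows by the method of continuation \cite{HP}. The last construction is suggested by two known facts. An optimal tracker aims at a weighted average of future targets \cite{BV}, and in robust control small gain conditions become necessary against time-varying perturbations \cite{KP}.

Section 2 formulates the game and states the results. Section 3 proves solvability below the threshold, section 4 constructs the games above it, and section 5 deals with unrestricted weights.

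\textbf{Notations and Conventions.} The idiosyncratic noise $W$ and the common noise $W^0$ are Brownian motions, $\F_0$ is an atomless $\sigma$-field, and the three are independent. We write $\mathbb F=\{\F_t\}$ for the augmented filtration they generate, and $\mathbb F^W$, $\mathbb F^0=\{\F^0_t\}$ for those of $W$ and $W^0$. The space of square integrable $\mathbb G$-progressive processes is $L^2_{\mathbb G}$, and $\|\cdot\|_2$ is the norm of $L^2(\Omega)$. For an $\mathbb F$-adapted process $U$ we put
$$\bar U_t:=\E[U_t|\F^0_t]=\E[U_t|\F^0_T],\qquad \tilde U:=U-\bar U.$$
Let $\V$ be the Hilbert space of adapted, absolutely continuous, $\R^n$-valued processes with
$$\|X\|^2:=\E|X_0|^2+\E\int_0^T|\dot X_t|^2dt<\infty.$$
Set $\V_0:=\{X\in\V:X_0=0\}$ and $\V_{00}:=\{X\in\V_0:X_T=0\}$. The map $X\mapsto\bar X$ preserves these spaces and commutes with time differentiation. Symmetric matrices are ordered as quadratic forms, and $|x|_M^2:=\ip{Mx}{x}$. Constants $c,C>0$ in estimates may change from line to line.

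\section{Setting and Main results}

Consider $N$ players who must bring their states to zero at time $T$. Each player interacts with the average state and the average control of the others. Her cost weights are functions of her own initial information, her own noise and the common noise. The formal limit as $N\to\infty$ is the following problem. Given $\mu,\nu\in L^2_{\mathbb F^0}$ and a control $\alpha\in L^2_{\mathbb F}$, all $\R^n$-valued, the state and the cost are
\begin{align*}
dX_t&=\big[A_tX_t+B_t\alpha_t+f(t,\nu_t)+b(t,\mu_t)\big]dt,\qquad X_0=\xi,\\
\mathcal J(\alpha|\mu,\nu)&=\frac12\E\int_0^T\Big[|X_t+l(t,\nu_t)|^2_{Q_t}+|\alpha_t+h(t,\mu_t)|^2_{R_t}\Big]dt.
\end{align*}

\noindent\textbf{Problem (C-MF)} Find $(\alpha,\mu,\nu)$ such that $\alpha$ minimizes $\mathcal J(\cdot|\mu,\nu)$ among the controls with $X_T=0$, and $\mu=\bar\alpha$, $\nu=\bar X$.

\smallskip
\noindent\textbf{Problem (P-MF)} For $L>0$, find $(\alpha,\mu,\nu)$ such that $\alpha$ minimizes $\mathcal J(\cdot|\mu,\nu)+\frac L2\E|X_T|^2$ among all controls, and $\mu=\bar\alpha$, $\nu=\bar X$.

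\smallskip
A solution is called an equilibrium. It is determined by $\alpha$.

\smallskip
\noindent\textbf{Assumption (H).} There are constants $K,\delta>0$ such that:
\begin{itemize}
\item[(i)] $\xi$ is $\F_0$-measurable and square integrable. The functions $A,B:[0,T]\to\R$ are measurable and bounded by $K$, and $|B|\ge\delta$.
\item[(ii)] $Q,R$ are $\mathbb F$-progressive symmetric $n\times n$ matrices with $0\le Q\le KI$ and $\delta I\le R\le KI$.
\item[(iii)] $f,b,h,l:[0,T]\times\R\to\R$ are measurable, vanish at $x=0$, and are $C^1$ in $x$ with derivatives bounded by $K$. Moreover $|1+h'|\ge\delta$ and
\begin{equation}\label{sign}
f'\le0,\qquad l'\ge0,\qquad G:=\frac{B+b'}{B(1+h')}\ge1.
\end{equation}
If $n\ge2$, these four functions are linear in $x$ and act on each coordinate.
\end{itemize}

We call $G$ the control gain. Since $B(b'-Bh')/(1+h')=B^2(G-1)$, the inequalities \eqref{sign} are exactly the sign conditions of \cite{HL}. That paper assumes in addition that $n=1$, $A\le0$, $Q>0$, $\xi$ is bounded and nonnegative, and $Q,R$ are deterministic.

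Define the \emph{index} of the game by
\begin{equation}\label{index}
\Lambda:=g_*G_*\exp\Big(\int_0^TF_t\,dt\Big),\qquad g_*:=\sup_{t,x}(1+l'),\quad G_*:=\sup_{t,x}G,\quad F_t:=\sup_x|f'(t,x)|.
\end{equation}
We say that the weights have \emph{dispersion at most} $\eps\in[0,1)$ if there are $\mathbb F^0$-progressive nonnegative symmetric matrices $Q^0,R^0$ with
$$(1-\eps)Q^0\le Q\le(1+\eps)Q^0,\qquad(1-\eps)R^0\le R\le(1+\eps)R^0.$$
Weights that are deterministic, or driven by the common noise alone, have dispersion $0$.

\begin{Theorem}\label{main1}
Let (H) hold, and let the weights have dispersion at most $\eps<\eps_*(\Lambda)$. Then (C-MF) has a unique equilibrium $\alpha^\infty$, and (P-MF) has a unique equilibrium $\alpha^L$ for every $L>0$. As $L\to\infty$, we have $\alpha^L\to\alpha^\infty$ in $L^2_{\mathbb F}$, $X^L\to X^\infty$ in $\V$, and $L\E|X^L_T|^2\to0$.
\end{Theorem}

To state the converse, we call a game \emph{basic} if
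$$A=f=b=h=0,\qquad B=1,\qquad l(t,x)=(\Lambda-1)x,$$
and $Q,R$ are bounded and uniformly positive definite. For $\Lambda\ge1$ it satisfies (H) and has index $\Lambda$. A game has \emph{$k$ types} if $Q_t=Q^\sigma(t)$ and $R_t=R^\sigma(t)$ are deterministic functions of time and of an $\F_0$-measurable variable $\sigma$, uniformly distributed on $k$ points. Such a game is \emph{ill-posed} if (C-MF) has no equilibrium for some $\xi=\xi^\sigma$ with positive coordinates, and infinitely many equilibria for $\xi=0$. In the next three theorems the horizon $T>0$ is arbitrary.

\begin{Theorem}\label{main2}
Let $n\ge2$, $\Lambda>1$ and $\eps_*(\Lambda)<\eps<1$. There is an ill-posed basic game with index $\Lambda$, two types and dispersion at most $\eps$.
\end{Theorem}

\begin{Theorem}\label{main3}
Let $n=1$ and $c_0>4$. For all sufficiently large $\Lambda$ there is an ill-posed basic game with index $\Lambda$, three types and dispersion at most $c_0\Lambda^{-1/4}$.
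\end{Theorem}

\begin{Theorem}\label{main4}
Let $n=1$, and put no restriction on the dispersion.
\begin{itemize}
\item[(i)] If (H) holds, $f=0$, $G$ is constant and $\Lambda\le2$, then (C-MF) has a unique equilibrium.
\item[(ii)] For every $\Lambda>2$ there is a basic game with index $\Lambda$ and $\xi=1$ for which (C-MF) has no equilibrium.
\item[(iii)] For every $\Lambda>1$ there is a game satisfying (H), with $A=f=h=l=0$, $B=1$, $\xi=1$ and $b(t,x)=\beta_tx$, $\beta_t\in\{0,\Lambda-1\}$, for which (C-MF) has no equilibrium.
\end{itemize}
\end{Theorem}

The scalar examples satisfy every assumption of \cite{HL} except that $Q,R$ are deterministic. We do not decide the borderline case $\eps=\eps_*(\Lambda)$. Nor do we find the exact scalar threshold for large $\Lambda$, which by Theorems \ref{main1} and \ref{main3} lies between $(2-o(1))\Lambda^{-1/4}$ and $(4+o(1))\Lambda^{-1/4}$.

\begin{remark}\label{displ}
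Take a scalar basic game with $Q=1+\sigma\eps$, where $\sigma=\pm1$ is the type. Displacement monotonicity of the state cost requires $\E[Q(Z+(\Lambda-1)\E Z)Z]\ge0$ for all $Z$. For $Z=m+\sigma u$ this reads $\Lambda m^2+\eps(1+\Lambda)mu+u^2\ge0$, which forces $\eps\le\eps_*(\Lambda^2)$. For a given $\eps$, the bound on the index in Theorem \ref{main1} is therefore the square of the bound given by displacement monotonicity.
\end{remark}

\section{Solving problem (C-MF) via a weighted pairing}

In subsection \ref{s31} we write the equilibrium conditions as an equation for the state. In subsection \ref{s32} we prove a stability estimate for this equation, solve it, and let $L\to\infty$. Assumption (H) holds throughout.

\subsection{Variational formulation}\label{s31}

We have $|B+b'|=G|B||1+h'|\ge\delta^2$, so $x\mapsto B_tx+b(t,x)$ is a bi-Lipschitz bijection, uniformly in $t$. Define $\psi$ by
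$$\psi\big(t,B_tx+b(t,x)\big)=B_t\big(x+h(t,x)\big).$$
Then $\psi(t,0)=0$ and $1/G_*\le\psi'\le1$. Write $DX:=\dot X-AX$. For $X,\phi\in\V$ put
\begin{equation}\label{defN}
\N(X)[\phi]:=\E\int_0^T\Big[B^{-2}\big\langle R\big(D\tilde X+\psi(t,D\bar X-f(t,\bar X))\big),D\phi\big\rangle+\big\langle Q\big(X+l(t,\bar X)\big),\phi\big\rangle\Big]dt.
\end{equation}
The map $\N:\V\to\V^*$ is Lipschitz.

\begin{lemma}\label{var}
The equilibria of (C-MF) correspond one to one to the $X\in\V$ with
\begin{equation}\label{eqC}
X_0=\xi,\quad X_T=0,\qquad\N(X)[\phi]=0\quad\text{for all }\phi\in\V_{00}.
\end{equation}
Those of (P-MF) correspond one to one to the $X\in\V$ with
\begin{equation}\label{eqP}
X_0=\xi,\qquad\N(X)[\phi]+L\E\ip{X_T}{\phi_T}=0\quad\text{for all }\phi\in\V_0.
\end{equation}
In both cases the control is recovered from $X$ by the same Lipschitz map from $\V$ to $L^2_{\mathbb F}$.
\end{lemma}

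\begin{proof}
When $\mu=\bar\alpha$ and $\nu=\bar X$, the state equation is equivalent to
$$D\tilde X=B\tilde\alpha,\qquad D\bar X-f(t,\bar X)=B\bar\alpha+b(t,\bar\alpha).$$
Hence $\alpha\mapsto X$ is a bijection from $L^2_{\mathbb F}$ onto $\{X\in\V:X_0=\xi\}$ with Lipschitz inverse, and
$$B\big(\alpha+h(t,\bar\alpha)\big)=D\tilde X+\psi\big(t,D\bar X-f(t,\bar X)\big).$$
Now fix $(\mu,\nu)$. Changing the state by $\phi\in\V_0$ amounts to changing the control by $B^{-1}D\phi$, and the constraint is preserved exactly when $\phi\in\V_{00}$. The cost is convex and quadratic, so optimality is equivalent to the vanishing of its derivative in these directions. This is \eqref{eqC}, respectively \eqref{eqP}.
\end{proof}

\subsection{Stability and passage to the limit}\label{s32}

The number $\eps_*(\Lambda)$ enters through the following inequality.

\begin{lemma}\label{kant}
Let $M,M^0$ be bounded nonnegative symmetric random matrices with $(1-\eps)M^0\le M\le(1+\eps)M^0$. Let $U$ be a square integrable vector with $\E[U|\F^0_T]=0$. Suppose that $M^0$, the vector $m$ and the numbers $a_1,a_2>0$ are $\F^0_T$-measurable, and that $\Lambda^{-1/2}\le a_1/a_2\le\Lambda^{1/2}$. Then
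$$\E\big[\ip{M(U+a_1m)}{U+a_2m}\big|\F^0_T\big]\ge\Big(1-\frac{\eps}{\eps_*(\Lambda)}\Big)\,\Theta,\qquad\Theta:=\E\big[|U|_{M^0}^2\big|\F^0_T\big]+a_1a_2|m|^2_{M^0}.$$
\end{lemma}

\begin{proof}
Put $x=\sqrt{a_2}(U+a_1m)$ and $y=\sqrt{a_1}(U+a_2m)$. By polarization,
$$\ip{Mx}{y}\ge\frac{1-\eps}4|x+y|^2_{M^0}-\frac{1+\eps}4|x-y|^2_{M^0}=\ip{M^0x}{y}-\frac\eps2\big(|x|_{M^0}^2+|y|_{M^0}^2\big).$$
The conditional expectation of the right-hand side is $\big(\sqrt{a_1a_2}-\frac\eps2(a_1+a_2)\big)\Theta$. Divide by $\sqrt{a_1a_2}$ and use $(a_1+a_2)/(2\sqrt{a_1a_2})\le1/\eps_*(\Lambda)$.
\end{proof}

Let $\N_0(X)[\phi]:=\E\int_0^T[B^{-2}\ip{R\,DX}{D\phi}+\ip{QX}{\phi}]dt$ be the operator of the game without interaction. Put $\N_s:=(1-s)\N_0+s\N$.

\begin{lemma}\label{stab}
Let the dispersion be at most $\eps<\eps_*(\Lambda)$. There are $c,C>0$ with the following property. For all $s\in[0,1]$ and $X,X'\in\V$ with $Z:=X-X'\in\V_0$, there is $\phi\in\V_0$ such that $\|\phi\|\le C\|Z\|$, $\|\phi_T\|_2\le C\|Z_T\|_2$ and
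$$\big(\N_s(X)-\N_s(X')\big)[\phi]\ge c\|Z\|^2,\qquad\E\ip{Z_T}{\phi_T}\ge c\|Z_T\|_2^2.$$
\end{lemma}

\begin{proof}
\textbf{Step 1:} Take first $s=1$. The difference quotients of $-f$, of $x+l$ and of $\psi$ are real $\mathbb F^0$-progressive processes $a$, $g$ and $\gamma^{-1}$ with
\begin{equation}\label{ranges}
0\le a\le F,\qquad1\le g\le g_*,\qquad1\le\gamma\le G_*.
\end{equation}
For $n\ge2$ they are simply the slopes. With $m:=D\bar Z+a\bar Z$ we have
\begin{equation}\label{diff}
\big(\N_s(X)-\N_s(X')\big)[\phi]=\E\int_0^T\Big[B^{-2}\ip{R(D\tilde Z+\gamma^{-1}m)}{D\phi}+\ip{Q(\tilde Z+g\bar Z)}{\phi}\Big]dt.
\end{equation}
For general $s$, both \eqref{ranges} and \eqref{diff} remain true after replacing $(g,\gamma^{-1},a)$ by
$$\Big(1-s+sg,\quad1-s+s\gamma^{-1},\quad\frac{s\gamma^{-1}}{1-s+s\gamma^{-1}}\,a\Big).$$

\textbf{Step 2:} Define
$$\theta_t:=g_*\Lambda^{-1/2}\exp\Big(\int_0^ta_r\,dr\Big),\qquad\phi:=\tilde Z+\theta\bar Z.$$
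Then $D\phi=D\tilde Z+\theta m$. By \eqref{index}, $g_*\Lambda^{-1/2}\le\theta\le\Lambda^{1/2}/G_*$. Hence $\theta$, $\theta\gamma$ and $\theta/g$ all lie in $[\Lambda^{-1/2},\Lambda^{1/2}]$, and Lemma \ref{kant} applies to both terms of \eqref{diff}. The second term is nonnegative. Since $R^0\ge\frac\delta2I$, the first is at least $c\,\E\int_0^T(|D\tilde Z|^2+|m|^2)dt$. By Gronwall's inequality and $Z_0=0$, this is at least $c\|Z\|^2$. The other three inequalities follow from the bounds on $\theta$ and $\dot\theta$ and from $\E\ip{Z_T}{\phi_T}=\E[|\tilde Z_T|^2+\theta_T|\bar Z_T|^2]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
\textbf{Step 1:} For (C-MF) let $\mathcal H=\V_{00}$ and $\mathcal M_s=\N_s$. For (P-MF) let $\mathcal H=\V_0$ and $\mathcal M_s(X)[\phi]=\N_s(X)[\phi]+L\E\ip{X_T}{\phi_T}$. We regard $\mathcal M_s$ as a map from the affine space $(1-t/T)\xi+\mathcal H$ to $\mathcal H^*$. Lemma \ref{stab} gives
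$$\|X-X'\|\le C\|\mathcal M_s(X)-\mathcal M_s(X')\|_{\mathcal H^*}$$
uniformly in $s$. The map $\mathcal M_0$ is onto by the Lax--Milgram theorem. If $\mathcal M_s$ is onto, the equation $\mathcal M_{s'}(X)=\Xi$ can be written as
$$X=\mathcal M_s^{-1}\big(\Xi-(s'-s)(\N-\N_0)(X)\big).$$
The right-hand side is a contraction when $|s'-s|$ is below a constant independent of $s$. After finitely many steps, $\mathcal M_1$ is a bijection. Lemma \ref{var} gives existence and uniqueness for both problems.

\textbf{Step 2:} The functional $\N(X^\infty)\in\V_0^*$ vanishes on the kernel of the bounded operator $\phi\mapsto\phi_T$ from $\V_0$ to $L^2(\Omega)$. It therefore lies in the closure of the range of the adjoint. So for each $\eta>0$ there is $\zeta\in L^2(\Omega)$ with
$$|\N(X^\infty)[\phi]|\le\eta\|\phi\|+\|\zeta\|_2\|\phi_T\|_2,\qquad\phi\in\V_0.$$
Apply Lemma \ref{stab} to $Z=X^L-X^\infty$, for which $Z_T=X^L_T$. By \eqref{eqP},
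$$c\|Z\|^2+cL\|Z_T\|_2^2\le-\N(X^\infty)[\phi]\le C\eta\|Z\|+C\|\zeta\|_2\|Z_T\|_2.$$
Hence $\|Z\|^2+L\|Z_T\|_2^2\le C(\eta^2+\|\zeta\|_2^2/L)$. Let $L\to\infty$ and then $\eta\to0$. The controls converge by Lemma \ref{var}.
\end{proof}

\section{Ill-posed games above the threshold}

Subsection \ref{s41} reduces ill-posedness to a boundary value problem for an ordinary differential equation. Subsections \ref{s42} and \ref{s43} construct nonzero solutions of this problem for $n=2$ and $n=1$.

In all our examples we may choose the horizon freely. Indeed, the time change $t\mapsto\rho t$, combined with the replacement of $Q$ by $\rho^2Q$ and with Brownian scaling, maps equilibria to equilibria. It preserves the index and the dispersion.

\subsection{Finitely many types}\label{s41}

\begin{lemma}\label{types}
Consider a basic game with finitely many types. Let $\bar x$ denote the average of $x^\sigma$ over the types. If the system
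\begin{equation}\label{ode}
\dot x^\sigma=(R^\sigma)^{-1}p^\sigma,\qquad\dot p^\sigma=Q^\sigma\big(x^\sigma+(\Lambda-1)\bar x\big)
\end{equation}
has a nonzero solution with $x(0)=x(T)=0$, then the game is ill-posed.
\end{lemma}

\begin{proof}
By pathwise integration by parts, every multiple of $X_t=x^\sigma(t)$ solves \eqref{eqC} with $\xi=0$.

Write the general solution of \eqref{ode} as
\begin{equation}\label{UV}
x(t)=U(t)x(0)+V(t)p(0).
\end{equation}
The square matrix $V(T)$ is singular by assumption. The block row $(U(T),V(T))$ is onto, because the flow is invertible. Therefore the vectors $(\xi^\sigma)$ with $U(T)\xi\in\operatorname{Ran}V(T)$ form a proper subspace. Choose $\xi$ with positive coordinates outside it, and suppose that $X$ solves \eqref{eqC}. Put $x^\sigma(t)=\E[X_t|\sigma]$, and test with processes $\phi$ that depend only on $(t,\sigma)$. Since $\bar X$ is independent of $\sigma$, we find that $x$ solves \eqref{ode} with $x(0)=\xi$ and $x(T)=0$. This contradicts the choice of $\xi$.
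\end{proof}

\subsection{The vector case}\label{s42}

The principal axes of the weights will rotate at a constant speed, and the cheap direction of one type will be the expensive direction of the other.

\medskip
\begin{proof}[Proof of Theorem \ref{main2}]
It suffices to treat $n=2$, since further coordinates can be given unit weights and left at zero. It also suffices to treat $\eps$ slightly larger than $\eps_*:=\eps_*(\Lambda)$.

\textbf{Step 1:} Identify $\R^2$ with $\mathbb C$, and write $z^*$ for the complex conjugate. Put $r=\sqrt\Lambda$ and $\omega=r-1$. The real-linear map $S_tz:=e^{i\omega t}z^*$ is an orthogonal reflection. For $\sigma=\pm1$ let
$$Q^\sigma(t)=R^\sigma(t)=I+\sigma\eps S_t.$$
These weights have dispersion at most $\eps$. Write $x^\sigma=\nu+\sigma S_tw$, $\partial=d/dt$ and $\partial_\omega=\partial-i\omega$. Since $S_t^2=I$ and $\partial(S_tw)=S_t\partial_\omega w$, system \eqref{ode} becomes
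\begin{equation}\label{rot}
\partial(\partial\nu+\eps\partial_\omega w)=\Lambda\nu+\eps w,\qquad\partial_\omega(\partial_\omega w+\eps\partial\nu)=w+\eps\Lambda\nu.
\end{equation}
This system is complex-linear and has constant coefficients. With $j=k-\omega$, the function $e^{ikt}v$ solves it if and only if $v\in\mathbb C^2$ lies in the kernel of
$$\begin{pmatrix}k^2+\Lambda&\eps(kj+1)\\ \eps(kj+\Lambda)&j^2+1\end{pmatrix}.$$
Put $k=r+u$ and $s=r+1$, so that $j=1+u$. Expanding,
\begin{align*}
(k^2+\Lambda)(j^2+1)&=u^4+2su^3+2s^2u^2+4r(su+r),\\
(kj+1)(kj+\Lambda)&=u^4+2su^3+2s^2u^2+s^2(su+r).
\end{align*}
As $\eps_*^2=4r/s^2$, the determinant of the matrix is
$$(1-\eps^2)\,u^2\big((u+s)^2+s^2\big)+s^2(\eps_*^2-\eps^2)(su+r).$$
For $\eps=\eps_*$ its roots are $u=0,0,-s\pm is$. For $\eps>\eps_*$ it is negative at $u=0$. Hence, for $\eps$ slightly larger than $\eps_*$, there are two distinct real roots $k_1,k_2$ near $r$ and two nonreal roots $k_3$, $k_4=k_3^*$ near $-1\pm is$. In particular,
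\begin{equation}\label{freq}
k_1-k_2\ne0,\qquad k_1+k_2-2\operatorname{Re}k_3\ne0.
\end{equation}
Choose corresponding nonzero kernel vectors with $v_1,v_2$ real and $v_4=v_3^*$.

\textbf{Step 2:} Consider the $4\times4$ determinant
$$\Delta(\tau):=i\det\begin{pmatrix}e^{-ik_1\tau}v_1&\cdots&e^{-ik_4\tau}v_4\\ e^{ik_1\tau}v_1&\cdots&e^{ik_4\tau}v_4\end{pmatrix}.$$
Complex conjugation of the matrix exchanges its two pairs of rows, which is an even permutation, and exchanges its last two columns. So $\Delta$ is real. By Laplace expansion, $\Delta$ is a linear combination of the functions $\exp(i\tau(k_a+k_b-k_c-k_d))$ with $\{a,b,c,d\}=\{1,2,3,4\}$. By \eqref{freq}, each of the numbers $k_a+k_b-k_c-k_d$ has a nonzero real part.

We claim that $\Delta$ vanishes at some $\tau>0$. Otherwise it has a constant sign on $(0,\infty)$. Collecting the terms of fastest growth gives $e^{-\rho\tau}\Delta(\tau)=P(\tau)+o(1)$ as $\tau\to\infty$, where $\rho\in\R$ and $P$ is a nonzero trigonometric sum without constant term. The long-time average of $P$ is zero. Because of the constant sign, so is the long-time average of $|P|$. This is impossible, since $P$ is bounded and $|P|^2$ has a positive long-time average.

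At a zero $\tau>0$ of $\Delta$, system \eqref{rot} has a nonzero solution that vanishes at $\pm\tau$. The system is autonomous, so we may shift this solution to $[0,2\tau]$. Lemma \ref{types} with $T=2\tau$ completes the proof.
\end{proof}

\subsection{The scalar case}\label{s43}

A scalar state cannot rotate, but the fluctuations of three types form a plane. We use fast oscillations of the weights to create a slow rotation in this plane.

\medskip
\begin{proof}[Proof of Theorem \ref{main3}]
\textbf{Step 1:} We first construct the slow equation. Put $\gamma=c_0^2/8>2$, fix $\beta\in(2,\gamma)$, and let $J$ be the rotation of $\R^2$ by $\pi/2$. Let $\Gamma_t=\operatorname{diag}(\gamma,-\gamma)$ for $t\le1$ and $\Gamma_t=\beta J$ for $t>1$. Let $\Phi$ be the matrix solution of
$$\ddot\Phi=\Phi+\Gamma_t\dot\Phi,\qquad\Phi(0)=0,\quad\dot\Phi(0)=I.$$
Set $\rho=\sqrt{1+\gamma^2/4}$, $k=\sqrt{\beta^2/4-1}$ and $H=\frac12(\operatorname{diag}(\gamma,-\gamma)-\beta J)$. Then $\Phi(t)=\rho^{-1}\sinh(\rho t)\operatorname{diag}(e^{\gamma t/2},e^{-\gamma t/2})$ on $[0,1]$, and for $t\ge0$,
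$$\Phi(1+t)=e^{\beta tJ/2}\Big(\cos(kt)I+\frac{\sin(kt)}k\big(\rho\coth(\rho)I+H\big)\Big)\Phi(1).$$
Choose $t\in(0,\pi/k)$ with $k\cot(kt)=-\rho\coth\rho$, and put $T_0=1+t$. The middle factor is then a nonzero multiple of $H$. Since $\det H=(\beta^2-\gamma^2)/4$, we obtain
\begin{equation}\label{negdet}
\det\Phi(T_0)<0.
\end{equation}

\textbf{Step 2:} Let $\Lambda$ be large, $\eps=c_0\Lambda^{-1/4}$ and $\omega=\sqrt\Lambda$, so that $\eps^2\omega=8\gamma$. Let $e_1,e_2,e_3\in\R^2$ be unit vectors with sum zero. The average of $e_\sigma e_\sigma^\top$ is $I/2$. Put
$$v_t=(\cos\omega t,\sin\omega t),\qquad u_t=\gamma^{-1}\Gamma_tJ^{-1}v_t,$$
so that $|u_t|\le1$, and define
$$Q^\sigma(t)=1+\eps\ip{e_\sigma}{u_t},\qquad R^\sigma(t)=\big(1+\eps\ip{e_\sigma}{v_t}\big)^{-1}.$$
The dispersion is at most $\eps$, with $Q^0=1$ and $R^0=(1-\eps^2)^{-1}$. Introduce coordinates $z,y\in\R$ and $w,q\in\R^2$ by
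$$x^\sigma=\frac\eps\omega z+\ip{e_\sigma}{w},\qquad p^\sigma=\eps y+\ip{e_\sigma}{q}.$$
Separating averages from fluctuations, \eqref{ode} becomes the case $\lambda=1$ of
\begin{equation}\label{hom}
\left\{\begin{aligned}
\dot z&=\omega\big(y+\tfrac12\ip vq\big),&\dot y&=\omega z+\tfrac12\ip uw,\\
\dot w&=q+\lambda\eps E_1,&\dot q&=w+\lambda(8\gamma zu+\eps E_2)+(1-\lambda)\Gamma q,
\end{aligned}\right.
\end{equation}
where $E_1=\eps yv+\frac23\sum_\sigma\ip{e_\sigma}{v}\ip{e_\sigma}{q}e_\sigma$ and $E_2=\frac23\sum_\sigma\ip{e_\sigma}{u}\ip{e_\sigma}{w}e_\sigma$.

\textbf{Step 3:} We claim that for large $\Lambda$ and every $\lambda\in[0,1]$, system \eqref{hom} has no nonzero solution with $(z,w)=0$ at both $0$ and $T_0$. Suppose that such solutions exist along a sequence with $\Lambda\to\infty$ and $\lambda$ convergent. Normalize them by $\sup_t(|z|+|y|+|w|+|q|)=1$. Then $\dot w$ and $\dot q$ are bounded, so along a subsequence $(w,q)$ converges uniformly. Put
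$$\zeta_\pm:=z+\tfrac14\ip{Jv}{q}\pm\big(y+\tfrac14\ip vq\big).$$
Since $\dot v=\omega Jv$, we have $\dot\zeta_\pm=\pm\omega\zeta_\pm+O(1)$. Therefore
\begin{equation}\label{layers}
\zeta_+(t)=e^{-\omega(T_0-t)}\zeta_+(T_0)+O(1/\omega),\qquad\zeta_-(t)=e^{-\omega t}\zeta_-(0)+O(1/\omega).
\end{equation}
It follows that $z-\frac14\ip{v}{Jq}=\frac12(\zeta_++\zeta_-)$ tends to zero in $L^1$. Thus
$$8\gamma zu-2\Gamma J^{-1}vv^\top Jq\to0\quad\text{in }L^1.$$
As $vv^\top\to I/2$ weakly, $8\gamma zu-\Gamma q$ tends weakly to zero. The limit of $(w,q)$ consequently solves $\dot w=q$, $\dot q=w+\Gamma q$ with $w(0)=w(T_0)=0$. By \eqref{negdet} it is zero.

Since $z$ vanishes at both endpoints, $\zeta_++\zeta_-$ now tends to zero there. By \eqref{layers}, $\zeta_+(0)$ and $\zeta_-(T_0)$ tend to zero. Hence so do $\zeta_-(0)$ and $\zeta_+(T_0)$, and \eqref{layers} shows that $\zeta_\pm\to0$ uniformly. Then $z,y\to0$ uniformly, which contradicts the normalization.

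\textbf{Step 4:} Fix $\Lambda$ so large that the claim holds. For solutions of \eqref{hom} with $(z,w)(0)=0$, let $d_\lambda$ be the determinant of the map $(y,q)(0)\mapsto(z,w)(T_0)$. It is continuous in $\lambda$ and never zero. For $\lambda=0$ the map is block triangular, and $d_0=\sinh(\omega T_0)\det\Phi(T_0)<0$. So the matrix in \eqref{UV} satisfies $\det V(T_0)=d_1/\omega<0$. On the other hand, $V(t)=t\operatorname{diag}(1/R^\sigma(0))+o(t)$ has positive determinant for small $t>0$. Hence $V(T)$ is singular for some $T\in(0,T_0)$, and Lemma \ref{types} applies.
\end{proof}

\section{The scalar problem with unrestricted weights}

In this section $n=1$. Subsection \ref{s51} proves Theorem \ref{main4}(i) by a maximum principle. Subsection \ref{s52} proves parts (ii) and (iii), using rare private shocks to liquidity.

\subsection{Solvability via a maximum principle}\label{s51}

Let $t<T$, $\eta\in L^2(\F_t)$ and $v\in L^2_{\mathbb F}$. By the Lax--Milgram theorem there is a unique adapted process $X=:S_t(\eta,v)$ on $[t,T]$, with square integrable derivative, such that $X_t=\eta$, $X_T=0$ and
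$$\mathfrak a_t(X,\phi):=\E\int_t^T\big[R\dot X\dot\phi+QX\phi\big]ds=\E\int_t^TQv\phi\,ds$$
for all $\phi\in\V_{00}$ that vanish on $[0,t]$. Put $\varrho:=1-\exp(-KT^2/(2\delta))<1$.

\begin{lemma}\label{maxp}
Suppose that $|v|\le M$ on $[t,T]$ for a random variable $M\in L^2$. Then $X=S_t(\eta,v)$ satisfies
\begin{equation}\label{mp1}
|X_s|\le|\eta|+\frac{KT}\delta\int_t^s\E[M|\F_r]\,dr.
\end{equation}
If $M$ is $\F_t$-measurable, then also
\begin{equation}\label{mp2}
|X_s|\le|\eta|+\varrho M.
\end{equation}
\end{lemma}

\begin{proof}
Let $V\ge0$ be adapted, with $V_t=|\eta|$ and $\mathfrak a_t(V,\phi)\ge\E\int_t^TQM\phi\,ds$ for all nonnegative test processes. For $\phi=(\pm X-V)^+$ we get $\mathfrak a_t(\phi,\phi)=\mathfrak a_t(\pm X-V,\phi)\le0$. Hence $|X|\le V$.

For \eqref{mp1}, take $V_s=|\eta|+\int_t^sK(T-r)R_r^{-1}\E[M|\F_r]dr$. Then
$$\E\int_t^TR\dot V\dot\phi\,ds=\E\int_t^TK(T-s)M\dot\phi\,ds=\E\int_t^TKM\phi\,ds,$$
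so $V$ has the required property. For \eqref{mp2}, take $V_s=|\eta|+M(1-e_s)$ with $e_s=\exp(-\int_t^sK(T-r)R_r^{-1}dr)$. The process $R\dot V=KM(T-s)e_s$ has derivative at most $-KMe_s\le-QMe_s$, while $QV\ge QM(1-e_s)$. Integration by parts gives the required property again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main4}(i)]
\textbf{Step 1:} Here $\psi(t,x)=x/G$. Let $\mathcal E_t=\exp\int_0^tA_rdr$. In \eqref{eqC}, pass to the unknown $\mathcal E^{-1}(\tilde X+\bar X/G)$ and the test process $\mathcal E^{-1}\phi$. We obtain the equation of a game with $A=f=b=h=0$, $B=1$, weights $\mathcal E^2Q$ and $\mathcal E^2B^{-2}R$, and interaction $(G-1)x+\mathcal E_t^{-1}l(t,G\mathcal E_tx)$. The derivative of this interaction lies in $[0,\Lambda-1]$. After changing notation and the constants $K,\delta$, we have to solve
\begin{equation}\label{fix}
X=S_0\big(\xi,-l(\cdot,\bar X)\big),\qquad|l'|\le1.
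\end{equation}
By linearity and \eqref{mp2}, the map $\nu\mapsto\overline{S_0(\xi,-l(\cdot,\nu))}$ is a $\varrho$-contraction of the bounded $\mathbb F^0$-progressive processes in the supremum norm. It maps this space into itself because $\E[|\xi|\,|\F^0_T]=\E|\xi|$. This proves existence.

\textbf{Step 2:} The mean of an equilibrium is not assumed to be bounded, so uniqueness needs a further argument. Let $Z$ be the difference of two solutions of \eqref{fix}. Then $Z=S_t(Z_t,v)$ on each interval $[t,T]$, with $|v|\le|\bar Z|$. Put $z_t=\E[|Z_t|\,|\F^0_t]$ and $M_t=\sup_{s\in[t,T]}|\bar Z_s|\in L^2$. We show by backward induction that
\begin{equation}\label{ind}
M_t\le z_t/(1-\varrho).
\end{equation}
This is clear for $t=T$. Suppose that it holds at $t_1$, and let $0<t_1-t\le\delta(1-\varrho)/(2KT)$. Then $M_t\le(1-\varrho)^{-1}\sup_{s\in[t,t_1]}z_s$. Since $\E[M_t|\F_r]=\E[M_t|\F^0_r]$, estimate \eqref{mp1} gives
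$$M_t\le\frac{z_t}{1-\varrho}+\mathcal TM_t,\qquad\mathcal TY:=\frac{KT}{\delta(1-\varrho)}\int_t^{t_1}\E[Y|\F^0_r]\,dr.$$
The operator $\mathcal T$ is positive, has norm at most $1/2$ on $L^1$, and satisfies $\mathcal Tz_t\le z_t/2$. By iteration, $M_t\le2z_t/(1-\varrho)$. Now $z_t$ is $\F_t$-measurable. So whenever $M_t\le Cz_t$, estimate \eqref{mp2} improves this to $M_t\le(1+\varrho C)z_t$. Repeating the improvement yields \eqref{ind} at $t$.

At $t=0$ we obtain $\bar Z=0$. Hence $v=0$ and $Z=0$.
\end{proof}

\subsection{Games without equilibrium}\label{s52}

Let $m$ be even and $T=2m+1$. We call $I_k=[2k-1,2k]$, $1\le k\le m$, the \emph{blocks}, and $[2k-2,2k-1]$, $1\le k\le m+1$, the \emph{windows}. Put $I_{m+1}=\{T\}$. For $v\in C[0,T]$ let $v_k=\int_{I_k}v\,dt$ for $k\le m$, and $v_{m+1}=v(T)$. Let $\chi[z_0,\dots,z_{m+1}]$ be the continuous function that equals $z_0$ at time $0$, equals $z_k$ on $I_k$, and is affine on each window.

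Let $\kappa$ be large. By default $Q=1/\kappa$ everywhere, $R=1$ on the windows, and $R=\kappa^6$ on the blocks. We modify these weights in two ways.
\begin{itemize}
\item A \emph{holder} has $R=\kappa^6$ on all of $[1,2m]$, and $Q=1$ on $I_1$.
\item A \emph{forecaster} is specified by indices $j(k)\in\{k+1,\dots,m+1\}$ for $1\le k\le m$. Let $E_k$ be an event of probability $1/\kappa$ determined by $W_{2k}-W_{2k-1}$. Let $\tau$ be the first $k$ for which $E_k$ occurs, with $\tau=\infty$ if there is none. On $\{\tau=k\}$ she has $R=\kappa^6$ on $[2k,2j(k)-1]$ and $Q=\kappa^2$ on $I_{j(k)}$.
\end{itemize}
All these weights are $\mathbb F^W$-progressive. A forecaster runs a small risk of being frozen from block $k$ to block $j(k)$ and heavily penalized there, so she takes the later position in advance.

Given $\xi\in\R$ and $v\in C[0,T]$, the \emph{response} of either kind of player is the unique $\mathbb F^W$-adapted $Z\in\V$ with $Z_0=\xi$, $Z_T=v(T)$ and
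$$\mathcal R(Z,\phi):=\E\int_0^T\big[R\dot Z\dot\phi+Q(Z-v)\phi\big]dt=0$$
for all $\mathbb F^W$-adapted $\phi\in\V_{00}$. It is linear in $(\xi,v)$.

\begin{lemma}\label{resp}
Put $x=(\xi+v_1+v_{m+1})/3$. Let $\chi=\chi[\xi,x,\dots,x,v_{m+1}]$ for a holder, and $\chi=\chi[\xi,v_{j(1)},\dots,v_{j(m)},v_{m+1}]$ for a forecaster. Then the response satisfies
$$\sup_t|\E Z_t-\chi(t)|\le C\kappa^{-1/2}\big(|\xi|+\|v\|_\infty\big),$$
where $C$ depends only on $m$.
\end{lemma}

\begin{proof}
Assume that $|\xi|+\|v\|_\infty\le1$, and put $|\phi|_*^2=\E\int_0^T(R\dot\phi^2+Q\phi^2)dt$. If $Z^*$ is $\mathbb F^W$-adapted and has the same endpoints as $Z$, then $|Z^*-Z|_*^2=\mathcal R(Z^*,Z^*-Z)$. Since $R\ge1$, it suffices to find such a $Z^*$ with $\E Z^*=\chi+O(1/\kappa)$ and
$$\mathcal R(Z^*,\phi)=O(\kappa^{-1/2})\quad\text{for all test processes with }|\phi|_*\le1.$$
For these $\phi$, the variable $\sup_t|\phi_t|$ is bounded in $L^2$. Moreover, the oscillation of $\phi$ over any random interval on which $R=\kappa^6$ is $O(\kappa^{-3})$ in $L^2$.

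\textbf{Step 1:} For a holder take $Z^*=\chi$. Then
\begin{align*}
\mathcal R(Z^*,\phi)&=(x-\xi)\E\phi_1+(x-v_{m+1})\E\phi_{2m}+\E\int_{I_1}(x-v)\phi\,dt+O(1/\kappa)\\
&=(3x-\xi-v_1-v_{m+1})\E\phi_1+O(1/\kappa)=O(1/\kappa).
\end{align*}

\textbf{Step 2:} For a forecaster take $Z^*=\chi$ on $\{\tau=\infty\}$. On $\{\tau=k\}$, replace the values of $\chi$ on $I_{k+1},\dots,I_{j(k)}$ by $v_{j(k)}$, and interpolate as before. This changes nothing up to time $2k$ or at time $T$, so $Z^*$ is adapted and has the right endpoints. Also $\mathbb P(\tau<\infty)\le m/\kappa$.

We have $\dot Z^*=0$ wherever $R=\kappa^6$. On a block where $Q=\kappa^2$, the function $Z^*-v$ has integral zero, so this block contributes $O(\kappa^2\kappa^{-3})$. Therefore
\begin{equation}\label{resid}
\mathcal R(Z^*,\phi)=\int_0^T\dot\chi\,\E\dot\phi\,dt+O(\kappa^{-1/2}).
\end{equation}
The integral is a bounded linear combination of the numbers $\E\phi_{2k-1}$ and $\E\phi_{2k}$, $k\le m$.

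On $\{\tau=k\}$ we have $R=\kappa^6$ from time $2k-1$ to the end of $I_{j(k)}$. Either $Q=\kappa^2$ on this block, or $j(k)=m+1$ and $\phi_T=0$. In both cases $\E[\mathbf 1_{\{\tau=k\}}\phi_{2k-1}^2]\le C\kappa^{-2}$. Since $E_k$ is independent of the past of $W$ up to time $2k-1$, the left-hand side equals $\kappa^{-1}\E[\mathbf 1_{\{\tau\ge k\}}\phi_{2k-1}^2]$. Together with $\mathbb P(\tau<k)\le m/\kappa$, this gives $\E|\phi_{2k-1}|\le C\kappa^{-1/2}$. The same bound follows for $\phi_{2k}$. So \eqref{resid} is $O(\kappa^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main4}(ii) and (iii)]
Put $\ell=\Lambda-1$. Let the player be a holder on an $\F_0$-measurable event of probability $p$, and a forecaster otherwise.

\textbf{Step 1:} We derive a necessary condition for equilibrium. In case (ii) let $\mathcal Iz=-\ell z$. In case (iii), $\beta$ will be a step function, and we let $(\mathcal Iz)(t)=-\int_0^t\beta_s\,dz(s)$. In both cases $\mathcal I$ is a bounded operator on $C[0,T]$.

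Suppose that $\alpha$ is an equilibrium for a deterministic $\xi$, and put $Z_t=\xi+\int_0^t\alpha_sds$. Then $X+l(t,\bar X)=Z-\mathcal I\bar Z$, and \eqref{eqC} gives
$$Z_T=(\mathcal I\bar Z)(T),\qquad\E\int_0^T\big[R\dot Z\dot\phi+Q(Z-\mathcal I\bar Z)\phi\big]dt=0,\quad\phi\in\V_{00}.$$
Condition on $W$ and on the kind of player. As $\bar Z$ is independent of both, the conditional expectation of $Z$ is the response of that kind of player to $(\xi,v)$, where $v=\mathcal I(\E Z)$. Hence
\begin{equation}\label{nec}
v=\mathcal K^\kappa_p(\xi,v),
\end{equation}
where $\mathcal K^\kappa_p$ applies $\mathcal I$ to the average, with weights $p$ and $1-p$, of the two expected responses. This operator is affine in $p$. By Lemma \ref{resp}, it converges in norm as $\kappa\to\infty$, uniformly in $p\in[0,1]$, to the finite rank operator
$$\mathcal K_p(\xi,v)=\mathcal I\chi[\xi,z_1,\dots,z_m,v_{m+1}],\qquad z_k=px+(1-p)v_{j(k)}.$$

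\textbf{Step 2:} We solve the limit equation $v=\mathcal K_p(\xi,v)$ in terms of the linear functional $y(\xi,v):=x-v_{m+1}$. By the definition of $x$, we have $\xi=3y+2v_{m+1}-v_1$.

In case (ii) take $j(k)=k+1$. The equation gives $v_{m+1}=-\ell v_{m+1}$, so $v_{m+1}=0$ and $x=y$. It also gives $v_k=-\ell(py+(1-p)v_{k+1})$ for $k\le m$. Thus $\xi=d(p)y$, where
$$d(p)=3+\ell p\sum_{i=0}^{m-1}\big(-\ell(1-p)\big)^i.$$
Since $\ell>1$, we can fix $p_1\in(0,1)$ with $\ell(1-p_1)>1$. Then $d(p_1)<0$ for large even $m$.

In case (iii) take $j(k)=m$ for odd $k$ and $j(k)=m+1$ for even $k$. Let $\beta=\ell$ on the $k$-th window if $k$ is even or $k=m+1$, and $\beta=0$ elsewhere. The first window gives $v_1=0$, and the last gives $v_{m+1}-v_m=\ell py$. For odd $k$ with $1<k<m$ we have $v_k=v_{k-1}$. For even $k$,
$$v_k-v_{k-1}=-\ell(1-p)(v_{m+1}-v_m)=-\ell^2p(1-p)y.$$
Thus $\xi=d(p)y$, where
$$d(p)=3+2\ell p-m\ell^2p(1-p).$$
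With $p_1=1/2$ we have $d(p_1)<0$ for large even $m$.

In both cases we fix such an $m$, so that $d(0)>0>d(p_1)$. Note also that $y=0$ forces $\xi$ and all the $v_k$ to vanish, and hence $v=0$.

\textbf{Step 3:} By the last observation, the map
$$(\xi,v)\mapsto\big(y(\xi,v),\ v-\mathcal K_p(\xi,v)\big)$$
of $\R\times C[0,T]$ is injective for every $p\in[0,1]$. It differs from the identity by an operator of finite rank, so it is invertible, and its inverse is continuous in $p$. The same is then true with $\mathcal K^\kappa_p$ in place of $\mathcal K_p$, for all large $\kappa$ and all $p$.

The solutions of \eqref{nec} are therefore the multiples of the preimage of $(1,0)$. The $\xi$-component $d^\kappa(p)$ of this preimage is continuous in $p$ and converges uniformly to $d(p)$. For large $\kappa$ we can thus choose $p\in(0,p_1)$ with $d^\kappa(p)=0$. For these $\kappa$ and $p$, every solution of \eqref{nec} has $\xi=0$. So there is no equilibrium for $\xi=1$.
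\end{proof}

\begin{remark}
In all the games without equilibrium constructed above, penalization fails as well: along any sequence of equilibria of (P-MF) with $L\to\infty$, we have $\E\int_0^T|\alpha^L_t|^2dt\to\infty$. Indeed, otherwise a subsequence of $X^L$ is bounded in $\V$. Testing \eqref{eqP} with $X^L-(1-t/T)\xi$ then gives $L\E|X^L_T|^2\le C$. Since $\N$ is linear in these games, a weak limit point of $X^L$ would solve \eqref{eqC}.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Ahuja} S. Ahuja, \emph{Wellposedness of mean field games with common noise under a weak monotonicity condition}, SIAM J. Control Optim., 54 (2016).
\bibitem{ARY} S. Ahuja, W. Ren and T.-W. Yang, \emph{Forward-backward stochastic differential equations with monotone functionals and mean field games with common noise}, Stochastic Process. Appl., 129 (2019).
\bibitem{AFKP} S. Ankirchner, A. Fromm, T. Kruse and A. Popier, \emph{Optimal position targeting via decoupling fields}, Ann. Appl. Probab., 30 (2020).
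\bibitem{BV} P. Bank and M. Vo\ss, \emph{Linear quadratic stochastic control problems with stochastic terminal constraint}, SIAM J. Control Optim., 56 (2018).
\bibitem{BSYY} A. Bensoussan, K. C. J. Sung, S. C. P. Yam and S. P. Yung, \emph{Linear-quadratic mean field games}, J. Optim. Theory Appl., 169 (2016).
\bibitem{BCZ} A.-S. Bonnet-Ben Dhia, P. Ciarlet Jr. and C. M. Zw\"olf, \emph{Time harmonic wave diffraction problems in materials with sign-shifting coefficients}, J. Comput. Appl. Math., 234 (2010).
\bibitem{FGHP} G. Fu, P. Graewe, U. Horst and A. Popier, \emph{A mean field game of optimal portfolio liquidation}, Math. Oper. Res., 46 (2021); arXiv:1804.04911.
\bibitem{GM} P. J. Graber and A. R. M\'esz\'aros, \emph{On monotonicity conditions for mean field games}, arXiv:2210.02281.
\bibitem{HP} Y. Hu and S. Peng, \emph{Solution of forward-backward stochastic differential equations}, Probab. Theory Related Fields, 103 (1995).
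\bibitem{HL23} T. Hua and P. Luo, \emph{Linear-quadratic extended mean field games with common noises}, arXiv:2311.04001.
\bibitem{HL} T. Hua and P. Luo, \emph{Extended mean field games with terminal constraint via decoupling fields}, arXiv:2506.07485.
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst., 6 (2006).
\bibitem{KP} M. Khammash and J. B. Pearson, \emph{Performance robustness of discrete-time systems with structured uncertainty}, IEEE Trans. Automat. Control, 36 (1991).
\bibitem{LM} H. J. Lam and A. R. M\'esz\'aros, \emph{Distributed equilibria for $N$-player differential games with interaction through controls: existence, uniqueness and large $N$ limit}, arXiv:2603.29707.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math., 2 (2007).
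\bibitem{WX} G. Wang and L. Xia, \emph{Kernel-based heterogeneous mean field games on a continuum type space}, arXiv:2610.21423.
\bibitem{Yong} J. Yong, \emph{Linear-quadratic optimal control problems for mean-field stochastic differential equations}, SIAM J. Control Optim., 51 (2013).
\end{thebibliography}
\end{document}
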